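\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{{\mathbb E}}

\begin{document}
\title{Tight Memory Bounds for Compressing\\ Randomly Arriving Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exponential codeword length objectives are used to choose prefix codes that rarely overflow a buffer. We solve the underlying queueing problem over all encoders, to within a constant number of bits of memory. Suppose that $J$ memoryless sources with known statistics and light-tailed, finite-state Markov arrivals share a channel whose fixed rate lies strictly between their entropy rate and their peak rate. The receiver needs the symbol sequence of each source, but not the arrival times. For large $N$, and $T$ at least a constant multiple of $\log N$, the least probability that an $N$-state encoder fails within $T$ time slots has order
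$$\min\{1,\;T N^{-d}(\log N)^{d(\rho-1)/2}\}.$$
Here $d$ is determined by R\'{e}nyi entropies and the arrival law, and $\rho$ is the rank of the asymptotic covariance matrix of the arrival counts. If $\rho<J$, the upper bound assumes that no source is uniform. The lower bound allows time-varying, randomized encoders. The upper bound uses a deterministic encoder, all of whose storage is counted.
\end{abstract}

\section{Introduction}

Shannon's source coding theorem says that a channel can keep up with a source, on average, if its rate exceeds the entropy rate. Over short periods it may fall behind, and the encoder must store what has not been sent. The risk that this storage runs out depends on an exponential average of the codeword lengths~$l_i$,
$$L_a(l,p) \triangleq \log_a \sum_i p_i a^{l_i}, \qquad a>1.$$
Let $\lg \triangleq \log_2$, $d=\lg a$, and $\alpha=1/(1+d)$. Campbell \cite{Camp} showed that the minimum of $L_a$ over binary prefix codes is within one bit of the R\'{e}nyi entropy
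$$H_\alpha(p) \triangleq \frac{1}{1-\alpha}\lg\sum_i p_i^\alpha .$$
The ideal lengths are $-\lg q_i$, where $q_i \triangleq p_i^\alpha/\sum_k p_k^\alpha$, so that
\begin{equation}
p_i = 2^{dH_\alpha(p)}\,q_i^{1+d}.
\label{escort}
\end{equation}
The excess $L_a-H_\alpha$ is the \textit{exponential redundancy} of the code with respect to~$q$. It has been bounded by Blumer and McEliece \cite{BlMc} and by Baer \cite{Baer1,Baer2}. The last of these papers is our starting point.

The queueing problem behind such bounds is due to Jelinek \cite{Jeli}, who studied a source of fixed rate. Overflow probability falls exponentially with buffer size, and R\'{e}nyi entropy gives the best exponent; see also \cite{JeSc,Wyne}. Humblet found the prefix code with the best exponent for randomly arriving symbols \cite{Humb2}. He also studied \textit{concentrators}, in which several sources share a line \cite{Humb0}. There the receiver must learn when the line is idle and which source each symbol came from, which are forms of protocol information in the sense of Gallager \cite{Gall}. Related exponents are known for universal coding \cite{Merh} and for decoding delay \cite{ChSa}.

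An exponent gives the memory needed only up to a factor $1+o(1)$. Moreover, a redundancy bound compares a prefix code with ideal codeword lengths. It does not say whether ideal lengths can be realized once the storage of the coder itself is counted, or whether an encoder of another kind can do better.

We seek bounds, a constant number of bits apart, on the memory itself. Under the assumptions of Section~\ref{apps}, we show that the number of bits needed to run for $T$ slots with failure probability $\epsilon$ is
\begin{equation}
\frac{1}{d}\lg\frac{T}{\epsilon}+\frac{\rho-1}{2}\lg\lg\frac{T}{\epsilon}+O(1),
\label{memory}
\end{equation}
for $\epsilon$ small and $T$ at least a constant multiple of $\lg(1/\epsilon)$. The integer $\rho$ is the number of independent directions in which the arrival counts fluctuate. If it is less than the number of sources, attaining (\ref{memory}) is proved only for nonuniform sources.

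For one randomly arriving source, $\rho=1$ and the second term vanishes. A buffer fed with ideal lengths is then the right benchmark for all encoders, and it can be matched to within $O(1)$ bits. Each further independent, randomly arriving source adds $\frac12\lg\lg(T/\epsilon)$ bits to that benchmark, under the best possible protocol. We know of no published result that goes beyond the first term of (\ref{memory}) for unrestricted encoders.

Three ingredients are borrowed. The change of measure is standard in queueing theory \cite{Asmu}. Our basic coder is a variable-precision form of Duda's asymmetric numeral systems \cite{Duda}. The saving of half a logarithm on a string of known length is familiar from coding without prefix constraints \cite{SzVe,KoVe}.

\section{Applications}
\label{apps}

One model covers the problems above. Source $j\in\{1,\ldots,J\}$ produces independent symbols with a positive probability mass function $p_j$ on a finite alphabet of at least two letters. The sources are independent of one another and of the arrival times.

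Arrivals are driven by a finite irreducible Markov chain $Z_n$, started in a state called~$0$. In a slot that begins in state $z$, with probability $\pi(z;m,z')$ the chain moves to $z'$ and each source $j$ delivers $m_j$ symbols, where $m=(m_1,\ldots,m_J)$. We assume that $m$ has finite exponential moments of all orders, and that each source has a positive mean arrival rate~$\bar m_j$. The channel carries one $K$-ary digit per slot, with $K\geq2$, and $r\triangleq\lg K$.

We call the stretch between consecutive visits to state $0$ a \textit{cycle}. We assume that the rate exceeds the entropy rate,
\begin{equation}
\textstyle\sum_j \bar m_j H_1(p_j)<r,
\label{stable}
\end{equation}
and is below the peak rate, meaning that some possible cycle has duration $n$ and counts $m$ with $\sum_j m_jH_0(p_j)>rn$. Put $h_j=H_{1/(1+d)}(p_j)$ and
\begin{equation}
M_d(z,z')\triangleq\sum_m \pi(z;m,z')\,2^{d(m\cdot h-r)}.
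\label{matrix}
\end{equation}
The spectral radius of $M_d$ is below $1$ for small $d>0$, by (\ref{stable}). It tends to infinity with $d$, by the peak rate condition. From now on, $d>0$ is a value at which it equals~$1$. If $m(n)$ denotes the counts over the first $n$ slots, then
$$\rho\triangleq\operatorname{rank}\lim_{n\to\infty}\frac1n\operatorname{Cov}m(n).$$

In each slot, an \textit{$N$-state encoder} maps its state and the new arrivals to a channel digit and a new state. It has no other storage, so its memory is $\lg N$ bits. After $T$ slots the decoder receives the final state, which amounts to flushing the memory. From this state and the $T$ digits it must reproduce the $J$ strings that have arrived. We write $P_{\rm e}(N,T)$ for the infimum, over encoders and decoders, of the probability that it does not.

\subsection{$\rho=J$ (unconstrained arrivals)}

A single source has $\rho=1$ if its arrivals are Poisson, or form a renewal process with bounded, nonconstant integer gaps. These are slotted forms of Humblet's queue. A concentrator for $J$ independent sources of this kind has $\rho=J$, as does one for $J$ independent Markov-modulated Poisson sources.

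\subsection{$\rho<J$ (constrained arrivals)}

If every slot brings exactly one symbol, from a source chosen independently at random, then $\rho=J-1$. If some sources are periodic and the others are independent and Poisson, then $\rho$ is the number of Poisson sources. Jelinek's fixed-rate source is the extreme case $\rho=0$.

\section{Bounds}

Throughout, $c$, $C$, and the constants in $O(\cdot)$ are positive and may change from line to line. They depend on the model and on parameters that are fixed once and for all, but not on $N$, $T$, or the size parameter $B$ used below.

Let $q_j$ be obtained from $p_j$ as in (\ref{escort}). A string $x$ from source $j$ has ideal length $-\log_K q_j(x)$ digits. Let $\Lambda_j(n)$ be the ideal length of what source $j$ delivers in $n$ slots, and put
$$\textstyle\Lambda(n)\triangleq\sum_j\Lambda_j(n),\qquad S_n\triangleq\Lambda(n)-n.$$
Let $P$ be the true law, and let $\varphi$ be a positive vector with $M_d\varphi=\varphi$. Define a second law $Q$ by drawing the symbols from the $q_j$ and using the arrival kernel $\pi(z;m,z')2^{d(m\cdot h-r)}\varphi(z')/\varphi(z)$. By (\ref{escort}), on the first $n$ slots,
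\begin{equation}
\frac{{\rm d}P}{{\rm d}Q}=K^{-dS_n}\frac{\varphi(Z_0)}{\varphi(Z_n)}.
\label{tilt}
\end{equation}
The same holds at a stopping time, on the event that it is finite.

Under either law the cycles are independent and identically distributed, and their durations and counts have exponential tails. The increment $X$ of $S$ over a cycle satisfies $\E_PK^{dX}=\E_QK^{-dX}=1$. It is not identically zero. Otherwise, changing one symbol would show that every $p_j$ is uniform, and (\ref{stable}) would be an equality. Jensen's inequality therefore gives $\E_PX<0<\E_QX$.

Let $\mu_j>0$ be the mean growth of $\Lambda_j$ per slot under~$Q$. Then $\mu\triangleq\sum_j\mu_j-1>0$. Each $\Lambda_j(n)-n\mu_j$ differs by a bounded amount from a $Q$-martingale whose increments have bounded conditional exponential moments. Put $\Delta_n\triangleq\max_{j,\,t\leq n}|\Lambda_j(t)-t\mu_j|$. The Chernoff, Doob, and Burkholder inequalities give, for fixed $\eta,k>0$ and any initial state,
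\begin{equation}
Q[\Delta_n\geq\eta n]\leq Ce^{-cn},\qquad \E_Q\Delta_n^k=O(n^{k/2}).
\label{conc}
\end{equation}

Let ${\mathcal L}$ be the linear span of the possible values of the duration and counts $(n,m)$ of a cycle. The matrix defining $\rho$ is a positive multiple of the covariance of the mean-zero vector $m-n\bar m$ over one cycle. The kernel of $(n,m)\mapsto m-n\bar m$ is the line through $(1,\bar m)\in{\mathcal L}$. Hence
\begin{equation}
\dim{\mathcal L}=\rho+1.
\label{dim}
\end{equation}
We can thus choose $\rho$ \textit{free} sources whose counts, together with $n$, determine the other counts linearly on~${\mathcal L}$. Call the other sources \textit{dependent}. Any stretch of the arrival process can be completed to whole cycles by fixed paths from and to state~$0$. Consequently, over any stretch, the duration and the free counts determine each dependent count to within a constant~$D$.

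Our encoder treats each source with a coder that ignores arrival times. Such a \textit{stream coder} reads a string $x$ symbol by symbol. It maintains a \textit{text}, consisting of one word of $K$-ary digits (temporarily two) and one of three stage marks. An initial part of the first word is \textit{released}, and released digits never change. Fix $\gamma\geq4$ and $\delta\in(0,1/4)$, let $B$ be a large integer, and put
$$w(n)\triangleq\left\lceil\gamma\log_K\min(n,\sqrt B)\right\rceil .$$
A coder is \textit{settled} once it has released at least $\delta B$ digits.

\begin{theorem}
Let $q$ be a positive probability mass function on a finite alphabet of at least two letters, and let $\ell(x)=-\log_Kq(x)$. For large $B$ there is a \textit{plain} stream coder and, if $q$ is not uniform, a \textit{short} one, such that the following hold while $\ell(x)\leq B^2$:
\begin{enumerate}
\item The plain text determines~$x$. The short text determines $x$ if $|x|$ is known to within~$D$.
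\item A text has $\ell(x)-b+O(1)$ digits, where $b\in\{0,\frac12\log_KB\}$. For the plain coder $b=0$, and for a settled short coder $b=\frac12\log_KB$. At least $(1-2\delta)\ell(x)-O(1)$ digits are released.
\item The stage and the length of the first word determine how many digits are released. An update uses only these, the unreleased digits, and the new symbol. A settled coder has one word, with $w(B)+1$ unreleased digits, and uses only those digits and the new symbol.
\item If the symbols are independent with law $q$, and $1\leq t\leq2B^{3/2}$, then the first $t$ released digits take any given value with probability $O(tK^{-t})$.
\end{enumerate}
\label{coder}
\end{theorem}

\begin{IEEEproof}
Put $i(\lambda)=\lambda-w(\lambda)$, and consider integers $\lambda\geq\lambda_0$ for a large constant~$\lambda_0$. Then $i(\lambda)\geq0$ and $i(\lambda+1)-i(\lambda)\in\{0,1\}$. Round the numbers $q(s)K^{w(\lambda)}$ up or down to integers with sum $K^{w(\lambda)}$, in a way that depends only on $w(\lambda)$. Multiply them by $K^{i(\lambda)}$ to obtain numbers $F_s(\lambda)$. These sum to $K^\lambda$ over the letters $s$, and they increase with~$\lambda$.

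For fixed $\lambda$, write $i=i(\lambda)$ and $w=w(\lambda)$. Exactly $K^{w+1}-K^w$ pairs $(y,s)$, with $y$ an integer, satisfy
$$F_s(\lambda)\leq yK^{i}<F_s(\lambda+1).$$
Sort them by the key $y/q(s)$, breaking ties by $s$, and number them $K^w,\ldots,K^{w+1}-1$. Every key $k$ lies within $O(1)$ of $[K^w,K^{w+1}]$. For each letter $s'$, there are therefore $(k-K^w)q(s')+O(1)$ pairs with that letter and a smaller key. So the number of $(y,s)$ is $y'=y/q(s)+O(1)$.

The plain coder keeps an integer $Y$, initially $K^{\lambda_0}$. On reading $s$, it finds the $\lambda$ with $F_s(\lambda)\leq Y<F_s(\lambda+1)$. It writes $Y=yK^i+y_0$ with $0\leq y_0<K^i$, and replaces $Y$ by $Y'=y'K^i+y_0$. Then $\lfloor\log_KY'\rfloor=\lambda$ and
\begin{equation}
Y'=\frac{Y}{q(s)}\left(1+O(\lambda^{-4}+B^{-2})\right).
\label{step}
\end{equation}
For large $\lambda_0$ and $B$, each step multiplies $Y$ by at least a constant greater than~$1$. The errors in (\ref{step}) thus sum to $O(1)$ over $O(B^2)$ steps, and
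\begin{equation}
\log_KY=\ell(x)+O(1).
\label{size}
\end{equation}
Since $Y'$ determines $\lambda$, $(y,s)$, and $y_0$, steps can be undone until $K^{\lambda_0}$ is reached. Thus $Y$ determines~$x$.

The text is the expansion of $Y$, least significant digit first. Its first $i(\lfloor\log_KY\rfloor)$ digits are released, and no later step reads or changes them. Once $\lambda\geq\sqrt B$, the width $w$ is constant and the rule for the remaining digits does not depend on~$\lambda$. This proves the first three properties for the plain coder.

For the fourth we may assume $t>i(\lambda_0)$. Let $\lambda_t$ be least with $i(\lambda_t)\geq t$. When the $t$th digit is released, $Y$ lies in $[K^{\lambda_t},CK^{\lambda_t})$. There are $O(K^{\lambda_t-t})$ such integers with $t$ prescribed low digits. Each comes from at most one string, whose probability is $O(K^{-\lambda_t})$ by (\ref{size}). The total is $O(K^{-t})$.

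The short coder has three stages. It acts as the plain coder until $Y\geq K^{\lfloor\delta B\rfloor}$, releasing at most $i^*=i(\lfloor\delta B\rfloor)$ digits. It then suspends $Y$ and collects the following symbols into a \textit{segment} $u$, until $\ell(u)\geq\delta^2B$. The partial segment is kept as a second plain text, none of which is released.

A complete segment has length $k=\Theta(B)$ and $\ell(u)=\delta^2B+O(1)$. As $q$ is not uniform, the ideal length of a symbol has positive variance. By the Berry--Esseen theorem, the segments of any one length $k$ have total probability $O(B^{-1/2})$. Their number is therefore $O(K^{\delta^2B}B^{-1/2})$. The \textit{index} of $u$ consists of its rank among them and of $k$ modulo $2D+1$. We write it with a fixed number
$$\iota=\delta^2B-\tfrac12\log_KB+O(1)$$
of digits. In the third stage, the coder inserts the index after the first $i^*$ digits, discards the second word, and resumes plain coding with~$Y$. The index and all digits that the plain coder would release are now released.

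To decode, remove the index and recover the symbols outside the segment from~$Y$. Then $k$ is known to within $D$, and so exactly. This gives $u$, which belongs after the symbol at which $Y$ first reached $K^{\lfloor\delta B\rfloor}$.

Since $i^*<\delta B$, a settled coder is in the third stage. In the second stage, $\ell(x)\leq(\delta+\delta^2)B+O(1)$, while $i^*=\delta B-O(\log B)$ digits are released. In the third, only $O(\log B)$ digits are unreleased. The second and third properties follow.

Finally, the segment begins and ends at stopping times. The symbols outside it are therefore independent with law $q$, and independent of~$u$. An index is shared by at most one segment of each length, so it has probability $O(BK^{-\iota})$. Index digits appear among the first $t$ only if $t>i^*$, in which case $B=O(t)$. The fourth property follows from the bound for the plain coder.
\end{IEEEproof}

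We can now state the main theorem, of which (\ref{memory}) is the inverse form.

\begin{theorem}
For the model of Section~\ref{apps}, let
$$\epsilon_N\triangleq N^{-d}(\lg N)^{d(\rho-1)/2}.$$
For all large $N$ and all $T\geq C\lg N$,
\begin{equation}
P_{\rm e}(N,T)\geq c\min(1,T\epsilon_N).
\label{lower}
\end{equation}
This holds even if the encoder may vary with time and share randomness with the decoder. If $\rho=J$, or if no $p_j$ is uniform, then for all large $N$ one deterministic, time-invariant encoder gives, for all $T\geq1$,
\begin{equation}
P_{\rm e}(N,T)\leq C\min(1,T\epsilon_N).
\label{upper}
\end{equation}
\label{main}
\end{theorem}

\begin{IEEEproof}

\subsubsection{Lower bound}

By conditioning on any shared randomness, we may take the encoder and decoder to be deterministic. Let $A$ be a large level, to be chosen. Cut the input into \textit{phrases}, each made of one or more cycles. A phrase ends with the first cycle after which its own increment of $S$ is at most $0$ or at least~$A$. The phrases are independent and identically distributed. Since $\E_PX<0$, their mean duration under $P$ is at most a constant $C_0$ that does not depend on~$A$.

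Under $Q$, the random walk with steps $X$ stays positive forever with positive probability. Its mean overshoot of any level is at most $\E_QX^2/\E_QX$ \cite{Lord}. Apply Markov's inequality to the overshoot, and Kolmogorov's inequality to the steps and durations of the first $O(A)$ cycles. This gives a constant $C_1$ such that, with $Q$-probability at least $c$, a phrase has
\begin{itemize}
\item an increment of $S$ in $[A,A+C_1]$,
\item a number of cycles $\nu$ within $C_1\sqrt A$ of $A/\E_QX$, and
\item a duration $n$ within $C_1\sqrt A$ of $A/\mu$.
\end{itemize}
Call such a phrase \textit{critical}. By (\ref{tilt}), the $P$-probability $\theta$ that a phrase is critical satisfies
\begin{equation}
cK^{-dA}\leq\theta\leq K^{-dA}.
\label{theta}
\end{equation}

Let $W_\nu$ be the duration and counts of $\nu$ cycles. We claim that, summing over the range of $\nu$ above,
\begin{equation}
\sum_\nu Q[W_\nu=(n,m)]=O(A^{-\rho/2})
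\label{green}
\end{equation}
uniformly in $(n,m)$. Suppose that $W_1$ takes $k+1$ affinely independent values. Its law is then a mixture, one component of which is uniform on those values. Except with exponentially small probability, at least $c\nu$ cycles use this component. Given the other cycles, the sum determines a multinomial vector with $k+1$ cells. Hence every point mass of $W_\nu$ is $O(\nu^{-k/2})$.

If the affine hull of the values of $W_1$ is ${\mathcal L}$, then (\ref{dim}) allows $k=\rho+1$, and (\ref{green}) has $O(\sqrt A)$ terms. Otherwise the hull is a hyperplane of ${\mathcal L}$ that misses the origin. Then $k=\rho$, and $(n,m)$ determines $\nu$, so at most one term is nonzero. This proves (\ref{green}).

The \textit{content} of a phrase is the $J$-tuple of strings that it delivers. If a critical phrase has duration $n$ and content $x$, then $\prod_jq_j(x_j)\leq K^{-n-A}$. By (\ref{tilt}) and (\ref{green}),
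\begin{multline}
P[\mbox{critical, duration }n,\mbox{ content }x]\\
\leq CA^{-\rho/2}K^{-n-(1+d)A}.
\label{atom}
\end{multline}

Assume $T\geq4A/\mu$, so that a critical phrase lasts at most $T/2$ slots. Let $G_k$ be the event that the phrases before the $k$th are not critical and last at most $T/2$ slots in all. Fix all phrases except the $k$th, consistently with $G_k$, and fix a critical duration $n$ for the $k$th.

The output of the decoder is now a function of the $n$ digits sent during that phrase and the state at its end. It takes at most $NK^n$ values. Different contents give different overall strings, because the arrivals before and after the phrase are fixed. So at most $NK^n$ contents can be decoded correctly. Summing (\ref{atom}) over these and over the $O(\sqrt A)$ durations gives
$$P[k\mbox{th critical, no error}\mid G_k]\leq CNA^{(1-\rho)/2}K^{-(1+d)A}.$$
Choose $A$ by $K^A=C_2N(\lg N)^{(1-\rho)/2}$. For a large constant $C_2$ and all large $N$, the right side is at most $\theta/2$ by (\ref{theta}). Also $\theta\geq c\epsilon_N$.

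The events ``$G_k$ holds and the $k$th phrase is critical'' are disjoint. The error probability is therefore at least $(\theta/2)\sum_kP[G_k]$. The union bound and Markov's inequality give $P[G_k]\geq1-k\theta-2C_0k/T$. This is at least $1/2$ for $k\leq\min(1/(4\theta),T/(8C_0))$, and (\ref{lower}) follows.

\subsubsection{Upper bound: the encoder}

Since $\sum_j\mu_j>1$, there are positive rationals $\sigma_j<\mu_j$ with sum~$1$. Fix a periodic \textit{schedule} that gives source $j$ a fraction $\sigma_j$ of the slots. Choose $\delta\in(0,1/4)$ so small that
\begin{equation}
(1-2\delta)\mu_j>\sigma_j\quad\mbox{and}\quad4\delta\mu\leq\sigma_j\quad\mbox{for all }j.
\label{delta}
\end{equation}
Put $\kappa=1+10Jd$, $\kappa'=\kappa+4Jd$, and $\gamma=3(J+2\kappa'+3)$. Free sources use the plain coder of Theorem~\ref{coder}, and dependent sources use the short one. This is the only place where nonuniformity is needed.

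The encoder works in \textit{epochs}. An epoch starts with fresh stream coders and a \textit{backlog} of $g\geq1$ digits left by the previous epoch. The first backlog is a single~$0$. In slot $n$ of an epoch, the encoder sends the $n$th backlog digit if $n\leq g$. Otherwise it sends the first unsent digit of the source in position $n-g$ of the schedule. It then passes the new arrivals to the coders.

At the end of each slot $n\geq g$, it examines the next $w(n)+1$ digits that the schedule calls for. The epoch closes by \textit{starvation} if these are not all released. It closes by \textit{coincidence} if they are all released and spell the \textit{marker} $1\,0^{w(n)}$. Thus only released digits are ever sent under the schedule.

On closing, the next backlog is formed. It consists of the marker, a constant number of digits giving the cause and the stage marks, and the unsent parts of the at most $2J$ words. Each part is preceded by a self-delimiting code for its length $k$, using $2\log_K(2+k)+O(1)$ digits. After a coincidence, the digits that spelled the marker are omitted from these parts, since the marker conveys them.

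The decoder learns $g$ by parsing the backlog. It then finds the least $n\geq g$ such that $1\,0^{w(n)}$ starts in slot $n+1$. This is the true closing time. Indeed, an earlier occurrence consisting only of scheduled digits would have closed the epoch. An earlier occurrence cannot reach into the true marker, as it would need a $0$ where that marker has its~$1$.

The decoder now has every text of the epoch. It decodes the free sources first. Their counts and $n$ give each dependent count to within $D$, so it can decode the dependent sources too. At time $T$, the final state supplies the rest of the backlog and the unsent digits, and the unfinished epoch is decoded in the same way. Thus there are no errors unless the encoder runs out of states.

To specify the states, put $s^*=\lceil2\delta B/\min_j\sigma_j\rceil$. Call the epoch \textit{young} while $n-g<s^*$, and \textit{mature} afterwards. Let $U$ be the number of unsent digits, including the backlog.

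A young epoch stores $g$, $n$, the stage marks, and the unsent digits. We admit such a state if
\begin{equation}
U\leq B-(2J+2)\log_KB.
\label{young}
\end{equation}
This is also required at $n=0$, so $g\leq B$. There are $O(B^{2J+2})$ choices for $g$, $n$, and the word lengths, and hence $O(K^B)$ young states.

In a mature epoch every source has sent at least $\delta B$ digits, so every coder is settled. Also $w(n)=w(B)$. The encoder therefore discards $g$ and~$n$. It stores only its position in the period of the schedule and $J$ unsent words, of lengths $u=(u_1,\ldots,u_J)$. Put $v_j=(\mu_j-\sigma_j)/\mu$, so that $\sum_jv_j=1$. We admit the state if
\begin{equation}
U+J\log_K\xi\leq B,\qquad\xi\triangleq1+\frac{\|u-Uv\|}{\sqrt B}.
\label{mature}
\end{equation}
For $U=B-t$, there are $O((\sqrt BK^{t/J})^{J-1})$ admitted vectors $u$, each giving $O(K^{B-t})$ states. The sum over $t\geq0$ is geometric, so the total number of states is
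\begin{equation}
O(K^BB^{(J-1)/2}).
\label{states}
\end{equation}
The encoder tests (\ref{young}) or (\ref{mature}) at the start of an epoch, and in each slot just before the closing test. If the condition is violated, it \textit{overflows} into one absorbing state.

\subsubsection{Upper bound: one epoch}

Measure $n$, $\Lambda$, $S$, and $\Delta$ from the start of an epoch, and condition on the past. Say that the epoch \textit{fails} at the first time $\tau$, no later than its closing, at which it overflows, or $\Lambda(\tau)>B^2$, or $\tau\geq B^{3/2}$. Put
$$\beta\triangleq K^{-dB}B^{-d(J-\rho)/2},\qquad V(g)\triangleq g^\kappa K^{dg}.$$
We claim that
\begin{equation}
P[\mbox{the epoch fails}]\leq C\beta V(g).
\label{epoch}
\end{equation}

One digit is sent in every slot. By Theorem~\ref{coder}, while $\Lambda(n)\leq B^2$,
\begin{equation}
g+S_n-O(\log B)\leq U\leq g+S_n+O(1).
\label{content}
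\end{equation}
In a mature epoch, more precisely,
\begin{equation}
U=g+S_n-\tfrac{J-\rho}{2}\log_KB+O(1).
\label{content2}
\end{equation}

Failure with $\Lambda(\tau)>B^2$ implies $S_\tau\geq B^2/2$, and so has probability $O(K^{-dB^2/2})$ by (\ref{tilt}). In the remaining cases $\Lambda(\tau)\leq B^2$. Failure without overflow then means that $\tau=\lceil B^{3/2}\rceil$ and $-g-O(1)\leq S_\tau\leq B+O(\log B)$. By (\ref{tilt}) and (\ref{conc}), this has probability at most $CK^{dg}e^{-cB^{3/2}}$. Both cases are within (\ref{epoch}).

A young overflow has $\tau<g+s^*$ and
$$S_\tau\geq B-g-(2J+2)\log_KB-O(1).$$
By (\ref{tilt}), its $P$-probability is at most $C\beta K^{dg}B^{5Jd}$ times its $Q$-probability. If $g>\sqrt B$, then $B^{5Jd}\leq g^\kappa$, which suffices. If $g\leq\sqrt B$, then $\mu(g+s^*)\leq B/2+O(\sqrt B)$ by (\ref{delta}). The $Q$-probability is then $O(e^{-cB})$ by (\ref{conc}), which again suffices.

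By (\ref{tilt}), (\ref{mature}), and (\ref{content2}), a mature overflow has $P$-probability at most
\begin{equation}
C\beta K^{dg}\,\E_Q[\xi^{Jd};\mbox{mature overflow}],
\label{moment}
\end{equation}
where $\xi$ is evaluated at time~$\tau$. At that time
$$u_j=\Lambda_j(\tau)-\sigma_j(\tau-g)+O(\log B).$$
Hence $u=\tau\mu v+O(\Delta_\tau+g+\log B)$, and so $\xi\leq C(g+\Delta_\tau/\sqrt B)$. The event $\tau\leq2B/\mu$ thus contributes $O(g^{Jd})$ to the expectation in (\ref{moment}), by (\ref{conc}).

If $\tau>2B/\mu$, there was no overflow at time $n=\lfloor2B/\mu\rfloor$, so $S_n\leq B+O(\log B)$. This has $Q$-probability $O(e^{-cB})$. Since $\xi=O(B^2)$, its contribution is $O(1)$. This proves (\ref{epoch}).

\subsubsection{Upper bound: successive epochs}

It remains to bound the mean of $V(g)$. Suppose that an epoch closes at time $n$ without failing, so that $g\leq n<B^{3/2}$. The next backlog has length
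$$g'\leq U+4J\log_K(2+U)+O(1),$$
with $w(n)$ added to the right side in the case of starvation. By (\ref{content}), $U\leq g+S_n+O(1)\leq\Lambda(n)+O(1)$. Therefore
\begin{equation}
V(g')\leq CK^{d(g+S_n)}(2+\Lambda(n))^{\kappa'},
\label{next}
\end{equation}
with a further factor $n^{\gamma(d+\kappa)}$ in the case of starvation.

Both ways of closing are unlikely under~$Q$. Starvation at time $n$ implies, by Theorem~\ref{coder}, that for some $j$
$$(1-2\delta)\Lambda_j(n)\leq\sigma_jn+O(1+\log n).$$
By (\ref{delta}) and (\ref{conc}), this has $Q$-probability $O(e^{-cn})$.

A coincidence at time $n$ prescribes $w(n)+1$ digits at fixed positions among the first $n+w(n)+1$ digits of the $J$ streams. Each stream depends only on the symbol sequence of its source, so the streams are independent. By the fourth property in Theorem~\ref{coder}, the $Q$-probability is $O(n^JK^{-w(n)})$. This is $O(n^{J-\gamma/3})$, since $\min(n,\sqrt B)\geq n^{1/3}$.

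Now take the $P$-expectation of (\ref{next}). The factor $K^{dS_n}$ cancels against (\ref{tilt}). The Cauchy--Schwarz inequality and $\E_Q(2+\Lambda(n))^{2\kappa'}=O(n^{2\kappa'})$ then give
\begin{multline*}
\E_P[V(g');\mbox{no failure}]\\
\leq CK^{dg}\sum_{n\geq1}n^{\kappa'}\left(n^{\gamma(d+\kappa)}e^{-cn}+n^{(J-\gamma/3)/2}\right).
\end{multline*}
The series converges by the choice of~$\gamma$. Since $\kappa\geq1$, the bound is at most $V(g)/2+C$. By induction, the mean of $V(g)$ at the start of any epoch, on the event that no earlier epoch has failed, is bounded by a constant.

At most $T+1$ epochs begin by time $T$. By (\ref{epoch}), the probability of an overflow by then is $O(T\beta)$. Given $N$, take the largest $B$ for which the bound (\ref{states}) is at most~$N$. Then $B=\Theta(\lg N)$ and $K^B\geq cNB^{-(J-1)/2}$, so
$$\beta\leq CN^{-d}B^{d(J-1)/2}B^{-d(J-\rho)/2}=O(\epsilon_N).$$
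This proves (\ref{upper}).
\end{IEEEproof}

The last display shows where the second term of (\ref{memory}) comes from. Recording how the memory is divided among $J$ queues costs $\frac{J-1}{2}\lg B$ bits. Each of the $J-\rho$ counts that the decoder can infer gives back $\frac12\lg B$ bits. The lower bound shows that no other organization of the encoder does better.

We have not optimized the constants, which may be large. If $\rho<J$ and some sources are uniform, the proof of (\ref{upper}) still applies whenever the dependent sources can be chosen nonuniform. Otherwise we have only (\ref{lower}), and we do not know whether it is always tight.

As an illustration, take Benford's distribution, $p(s)=\log_{10}(1+1/s)$ for $s=1,\ldots,9$, which is also the example of \cite{Baer2}. It has $H_{1/2}(p)=3.026\ldots$. Let the channel be binary, and let arrivals be Poisson with mean $\bar m$ per slot. By (\ref{matrix}), $d=1$ exactly when
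$$\bar m=\frac{\ln2}{2^{H_{1/2}(p)}-1}\approx0.0970.$$
The best symbol-by-symbol prefix code has $L_2=3.099\ldots$, and it attains this exponent only for $\bar m$ up to about $0.0916$. At the higher rate, Theorem~\ref{main} shows that $\lg(T/\epsilon)+O(1)$ bits of total memory are necessary and sufficient. If the same traffic comes from five independent Poisson sources, $d$ is unchanged, and the requirement becomes $\lg(T/\epsilon)+2\lg\lg(T/\epsilon)+O(1)$ bits.

\end{document}
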